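# The two-bit threshold for peeling data arrays

Claude

*Autonomous unpublished manuscript*

Barrett, Bura, Huang and Reidys proposed to extract a coherent block from a multiple sequence alignment by repeatedly deleting the row whose removal most lowers the variation of information on a fixed set of links. The question considered here is how many rows are left once all these links are pure.

Let $D$ be the sum of the initial distances of the links. A pure block containing a fraction $e^{-D}$ of the rows always exists, and for a single link the procedure is shown to attain this up to an absolute factor. For two or more links there is a threshold at $D=\ln 4$, that is, at two bits. If $D<\ln 4$, a fraction at least $c(\ln 4-D)^{3/2}$ survives, where $c>0$ is an absolute constant. This order is best possible, and among alignments with $D\le\ln 4$ the surviving fraction can be arbitrarily small. The extremal examples use either two links and a large alphabet, or three letters and many links.

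Finally, outliers are shown to be removed exactly, for any number of links, if a pure block contains every symbol occurring at a linked site at least $b$ times and there are at most $\varphi(b-1)$ outliers. Here $\varphi$ is the golden ratio, and no larger constant works.

## 1. Introduction

A link of a multiple sequence alignment is a pair of its sites (columns). It is pure if the symbols in the two columns determine each other, which happens exactly when their variation of information [2] vanishes. In [1], Barrett, Bura, Huang and Reidys show that deleting a random row strictly lowers the expected distance of a link that is not pure. They conclude that, as long as some link in a given set is not pure, some row can be deleted so as to lower the average distance. They propose to obtain a block of coherent sequences by deleting the best such row again and again. We call this procedure *peeling*, and the pure alignment at which it ends the *core*.

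Progress at each step says nothing about the size of the core, since a single row is always pure. We therefore ask: if the links are initially close to pure, must a sizeable part of the alignment survive?

Let $\sigma_m(\Delta)$ be the infimum of the fraction of rows in the core, taken over all finite alphabets, all alignments with $m$ links whose distances sum to at most $\Delta$, and all ways of breaking ties. Writing $t_+=\max\{t,0\}$, we prove

$$
e^{-\Delta-2}\le\sigma_1(\Delta)\le 2e^{-\Delta},\qquad
c\,(\ln 4-\Delta)_+^{3/2}\le\sigma_m(\Delta)\le 1000\,(\ln 4-\Delta)_+^{3/2}\quad(m\ge2),
$$

with an absolute constant $c>0$. The second estimate also holds if the alphabet is fixed, with at least three letters, and the number of links is unrestricted. At two bits, peeling can thus discard almost everything, although a quarter of the rows form a pure block. These are worst-case statements: our constant $c$ is very small and our examples are very large.

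Several lines of earlier work are related. He, Xu and Deng [3] detect outliers by greedily lowering the sum of the column entropies. This is peeling with every site linked to a constant site, and they assess its output by experiment. In database terms, a pure link is a pair of functional dependencies and a largest pure block is an optimal subset repair, whose complexity was classified by Livshits, Kimelfeld and Roy [4]. We know of no earlier bounds on the size of the core.

Two of our ingredients come from graph theory. The treatment of a single link follows the idea of Griggs [5], who showed that deleting vertices of maximum degree attains the Caro–Wei bound. The constant $4$ is the one behind Smith's classification of graphs of spectral radius at most $2$ [6]. Indeed, the conditional frequencies of an alignment resemble the labelings by which Lu and Man [7] extend that classification to hypergraphs, and we use the labelings that belong to paths. The new difficulty is dynamic. Deleting a row makes similar rows more likely to be deleted next, and our examples have to cancel this feedback until almost all rows are gone.

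Section 2 expresses peeling by means of a score on the rows. Section 3 treats a single link. Section 4 proves the lower bound below two bits, and Section 5 constructs the matching examples. Section 6 concerns the detection of outliers.

## 2. Some basic facts

As in [1], a *system* $\Sigma$ of size $k$ consists of $k$ rows of equal length over a finite alphabet. Equal rows are counted separately, and $\Sigma^x$ is the system without the row $x$. The distance of a link $(i,j)$ is

$$\mathfrak D(Y_{i,j})=H(Y_i\mid Y_j)+H(Y_j\mid Y_i),$$

where $Y_i$ is the symbol at site $i$ of a uniformly random row. We fix a set $E'$ of links and put

$$D(\Sigma)=\sum_{(i,j)\in E'}\mathfrak D(Y_{i,j}),\qquad F(\Sigma)=|\Sigma|\,D(\Sigma).$$

The system is *pure* if $D(\Sigma)=0$. As long as it is not pure, a *peeling* removes a row $x$ that minimizes $D(\Sigma^x)$, with ties broken arbitrarily. This is the rule of [1, Section 5]. The final system is a *core* of $\Sigma$.

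A link, one of its endpoints and a symbol determine a *group* $G$, the set of rows showing this symbol at this endpoint. Groups arising from different triples are regarded as different, and they keep their identity in sub-systems. The symbol at the other endpoint partitions $G$ into *cells*. A group is *mixed* if it has at least two non-empty cells, so a system is pure if and only if it has no mixed group.

For $x\in G$, let $C_G(x)$ be the cell containing $x$ and $p_G(x)=|C_G(x)|/|G|$ its *proportion*. The *likelihood* of $x$ is $L(x)=\prod_{G\ni x}p_G(x)$. Then

$$F(\Sigma)=\sum_G\Big[|G|\ln|G|-\sum_{C\text{ cell of }G}|C|\ln|C|\Big]=-\sum_x\ln L(x).\tag{2.1}$$

Let $\psi(n)=n\ln n-(n-1)\ln(n-1)$, with $\psi(1)=0$. By eq. (2.1), a peeling always removes a row of maximal *score*

$$S(x)=F(\Sigma)-F(\Sigma^x)=\sum_{G\ni x}\big[\psi(|G|)-\psi(|C_G(x)|)\big].\tag{2.2}$$

Only mixed groups contribute to this sum.

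**Lemma 2.1.** *For integers $1\le r\le n$,*

$$\psi(n)-\psi(r)=\int_0^1\ln\Big(1+\frac{n-r}{r-t}\Big)dt,\tag{2.3}$$

$$\ln\frac nr\le\psi(n)-\psi(r)\le2\ln\frac nr.\tag{2.4}$$

*Moreover, $\psi(n)-\psi(r)-\ln(n/r)$ is at most $1$, and tends to $0$ as $r\to\infty$, uniformly in $n\ge r$.*

*Proof.* Eq. (2.3) follows from $\psi(n)=\int_0^1(1+\ln(n-t))\,dt$. The sequence $\psi(n)-\ln n=(n-1)\ln(1+\frac1{n-1})$ increases from $0$ to $1$, which gives the lower bound and the last assertion. The upper bound follows by summing $\psi(n+1)-\psi(n)\le2\ln(1+1/n)$. This is an equality for $n=1$, and for $n\ge2$ the left side minus the right side is $(n-1)\ln(1-n^{-2})<0$. $\square$

In particular $S(x)\ge-\ln L(x)$, and a system that is not pure has maximal score at least $\ln2$.

**Lemma 2.2.** *Suppose a peeling removes a row $x$ that currently lies in exactly one mixed group $G$, and let $C$ be its current cell. Then no row of $C$ lies in another mixed group, and $|C|\le|G\setminus C|$. The next $|C|-1$ steps remove the rest of $C$, at scores at least $S(x)$.*

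*Proof.* A row of $C$ lying in a second mixed group would have a larger score than $x$, and so would a row in a smaller cell of $G$. By eq. (2.3), removing $x$ strictly raises the scores of the other rows of $C$ and raises no other score. The last assertion follows by induction. $\square$

The following standard random-choice argument provides our benchmark.

**Proposition 2.1.** *Every system of size $k$ has a pure sub-system of size at least $ke^{-D(\Sigma)}$.*

*Proof.* In each group $G$ choose independently one cell $C$, with probability $|C|/|G|$. The rows all of whose cells were chosen form a pure sub-system. Its expected size is $\sum_xL(x)$, which is at least $ke^{-D(\Sigma)}$ by eq. (2.1) and Jensen's inequality. $\square$

## 3. The single link

The link-potential of [1] is $\mathbb E_1[\mathcal Y_{i,j}]=\mathfrak D(Y_{i,j})-\frac1k\sum_x\mathfrak D(Y_{i,j}^x)$. For a single link, it bounds how far peeling can fall short of the benchmark.

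**Theorem 3.1.** *Let $E'=\{(i,j)\}$ and $D=\mathfrak D(Y_{i,j})$. Every core has size at least*

$$k\exp\big(-D-(k-1)\,\mathbb E_1[\mathcal Y_{i,j}]\big)\ \ge\ k\exp\big(-D-\min\{D,2\}\big).$$

*Furthermore, $e^{-\Delta-2}\le\sigma_1(\Delta)\le2e^{-\Delta}$ for all $\Delta\ge0$.*

*Proof.* Each row lies in two groups, and its cell in either of them is their intersection. Suppose the peeling removes a row of score $M$ from a cell $C$. As in Lemma 2.2, this raises the scores in $C$ and no others, so all of $C$ is removed in consecutive steps.

We claim that the removal of $C$ does not decrease $\sum_xe^{-S(x)}$. The rows of $C$ contributed $|C|e^{-M}$, and no other term decreases. Let $G\supset C$ be a mixed group. Each row of $G\setminus C$ contributed at least $e^{-M}$, and by eq. (2.4) its term is multiplied by at least $|G|/|G\setminus C|$. Together these rows gain at least $|C|e^{-M}$, which proves the claim.

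In the core all scores vanish, so its size is at least the initial value of $\sum_xe^{-S(x)}$. By eq. (2.2) the mean initial score is $D+(k-1)\mathbb E_1[\mathcal Y_{i,j}]$. By Lemma 2.1 and eq. (2.1) this mean is at most $D+\min\{D,2\}$. Jensen's inequality now gives the lower bounds.

For the upper bound, link a constant site to a site with $r=\lfloor e^\Delta\rfloor$ equally frequent symbols. Then $D=\ln r\le\Delta$, and every pure sub-system has at most $k/r\le2e^{-\Delta}k$ rows. $\square$

## 4. The core below two bits

From now on $E'$ is arbitrary.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, if $\Sigma$ has size $k$ and $D(\Sigma)<\ln4$, every core of $\Sigma$ has size at least*

$$c\,(\ln4-D(\Sigma))^{3/2}\,k.$$

The proof rests on two lemmas. The first supplies a test function, and the second bounds the loss incurred while the maximal score drops by a fixed amount.

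**Lemma 4.1.** *Let $\epsilon>0$, $\delta=\sqrt\epsilon/2$ and*

$$f(p)=\Big(\frac1{2p}-1\Big)\max\{|1-2p|,\delta\}.$$

*Then $pf(p)+(1-p)f(1-p)=0$ for $0<p<1$. If $p_1,p_2\in(\frac37,\frac47)$ and $u=\ln(4p_1p_2)\ge\epsilon$, then $f(p_1)+f(p_2)\le-\delta u/2$.*

*Proof.* The identity is immediate. Assume $p_1\le p_2$, so that $y=2p_2\in(1,\frac87)$. Put $p_0=1/(2y)=e^{-u}p_1$, which lies in $(\frac37,p_1)$.

When $f$ is differentiated, the term containing the derivative of the maximum is non-positive. Hence $pf'(p)\le-\delta/(2p)\le-\frac78\delta$ almost everywhere on $(\frac37,\frac47)$, and so $f(p_1)\le f(p_0)-\frac78\delta u$. Next,

$$f(p_0)+f(p_2)=(y-1)\max\{1-1/y,\delta\}-(1-1/y)\max\{y-1,\delta\}.$$

This vanishes if $1-1/y\ge\delta$. Otherwise it is at most $\delta y(1-1/y)^2\le\frac87\delta^3\le\frac27\delta u$. Since $\frac78-\frac27>\frac12$, the lemma follows. $\square$

Put $c_0=41^5$ and $\eta=1/(64c_0)$.

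**Lemma 4.2.** *Let $\Sigma$ be a system of size $k$ that is not pure and has maximal score $M=\ln4-\epsilon$, where $\epsilon>0$. In a peeling of $\Sigma$, let $R$ be the first sub-system whose maximal score is below $M-\eta$. Then*

$$|R|\ge\frac{\sqrt\epsilon}{100c_0}\,\big(k\ln4-F(\Sigma)\big).$$

*Proof.* Since $M\ge\ln2$, the sub-system $R$ exists and $\epsilon<1$. In this proof, "removed" means removed before $R$ is reached, and hence at a score of at least $M-\eta$.

All likelihoods in $\Sigma$ exceed $\frac14$. Thus the cells of mixed groups have proportions in $(\frac14,\frac34)$. It follows that every mixed group contributes more than $\ln\frac43$ to the score of each of its rows, and that no row lies in more than four mixed groups.

Call a cell $A$ of a mixed group $G_A$ of $\Sigma$ *doomed* if none of its rows lies in another mixed group of $\Sigma$ and at least one of its rows is removed. By Lemma 2.2, a doomed cell is removed entirely, in consecutive steps. Let $\Sigma'$ be $\Sigma$ without the doomed cells, and let $B=\bigcup_A(G_A\setminus A)$, the union being over all doomed cells. Call a row *early* if it lies in some $G_A\setminus A$ and is removed before $A$.

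*Claim 1.* Each group has at most one doomed cell, and $B\subseteq\Sigma'$. Furthermore $|\Sigma\setminus\Sigma'|\le16|B|$, and there are at most $16\eta|B|$ early rows.

Let $n=|G_A|$, and let $n'$ be the size of $G_A$ when the removal of $A$ begins. Then

$$\psi(n)-\psi(|A|)\le M,\qquad\psi(n')-\psi(|A|)\ge M-\eta.$$

By eq. (2.4), $\ln(n/n')\le\eta$, whence $n-n'\le\eta n<n/4$. So no other cell of $G_A$ has disappeared by then, which proves the first assertion. A row of $G_A$ cannot belong to a doomed cell of another group, so $B\subseteq\Sigma'$. Both bounds now follow from $\sum_A|G_A|\le4\sum_A|G_A\setminus A|\le16|B|$.

Passing to $\Sigma'$ leaves the other cells of mixed groups intact and lowers no proportion. Hence likelihoods in $\Sigma'$ exceed $\frac14$. On $B$ they exceed $\frac13$, because one proportion has grown by a factor of more than $\frac43$. We shall also use the following consequence of the definitions:

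$(*)$ When a row $x\in\Sigma'$ that is not early is removed, every currently mixed group containing $x$ consists of rows of $\Sigma'$ only.

Let $T$ be $|R|$ plus the number of early rows. For $z\ge2$, let $N_z$ be the sum of the sizes, in $\Sigma'$, of those groups that have in $\Sigma'$ a non-empty cell of proportion at most $\frac{z-1}{2z}$.

*Claim 2.* $T+N_7\le c_0T$.

Call a row *shared* if it lies in at least two mixed groups of $\Sigma'$. Let $C$ be a cell of a mixed group $G$ of $\Sigma'$. We first show that at least $|C|/10$ of its rows are shared, early or in $R$.

If not all of them are, let $x$ be the first of the others to be removed. Since $C$ is not doomed, one of its rows lies in a second mixed group of $\Sigma$. With $n$ the size of $G$ in $\Sigma$, this gives

$$\psi(n)-\psi(|C|)\le M-\ln\tfrac43.$$

Let $r$ be the size of $C$ when $x$ is removed. By $(*)$, $G$ is then the only mixed group containing $x$, so $\psi(n)-\psi(r)\ge M-\eta$. By eq. (2.4),

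$$2\ln(|C|/r)\ge\ln\tfrac43-\eta>\tfrac14,$$

and $r\le\frac9{10}|C|$. The rows of $C$ removed before $x$ are shared or early, as required.

In each group counted by $N_{z+1}$, choose a cell $C$ of proportion at most $\frac z{2(z+1)}$. The chosen cells are disjoint, since a common row would have likelihood below $\frac14$. A shared row of $C$ has proportion greater than $\frac{z+1}{2z}$ in another mixed group of $\Sigma'$, and that group is therefore counted by $N_z$. Consequently

$$N_{z+1}\le4\sum_C|C|\le40(T+N_z).$$

As $N_2=0$, Claim 2 follows.

Call a mixed group of $\Sigma'$ *regular* if it is not counted by $N_7$. In $\Sigma'$ such a group has exactly two cells, with proportions in $(\frac37,\frac47)$. For $x\in\Sigma'$, let $d(x)$ be the number of regular groups containing $x$. Since $(\frac47)^3<\frac14$ and $(\frac47)^2<\frac13$, we have $d\le2$ on $\Sigma'$ and $d\le1$ on $B$. Thus

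$$\Phi:=\sum_{x\in\Sigma'}(2-d(x))\ge|B|.$$

*Claim 3.* $\Phi\le2c_0T$.

Let $d_t(x)$ count the regular groups containing $x$ whose two cells in $\Sigma'$ are both non-empty after $t$ steps. Let $\Phi_t$ be the sum of $2-d_t(x)$ over the rows of $\Sigma'$ still present. Then $\Phi_0=\Phi$, and the final value is at most $2|R|$.

Call a row of $\Sigma'$ *exceptional* if it is early or lies in a group counted by $N_7$. Removing an exceptional row lowers $\Phi_t$ by at most $2$. Removing a row outside $\Sigma'$, or a row with $d_t(x)=2$, does not lower it.

Suppose any other row $x$ is removed. By $(*)$, the currently mixed groups containing $x$ are those counted by $d_t(x)$. Its score is positive, so there is exactly one such group $G$. By Lemma 2.2, its current cell $C$ is removed in consecutive steps, and $d_t=1$ on $C$. Over these steps $\Phi_t$ loses $|C|$. It also gains $|G\setminus C|\ge|C|$, because $G$ ceases to be counted.

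Altogether, $\Phi$ is at most $2|R|$ plus twice the number of exceptional rows. So $\Phi\le2(T+N_7)$, and Claim 2 gives Claim 3.

By Claims 1 and 3, the number of early rows is at most $16\eta\Phi\le32\eta c_0T=T/2$. Hence $T\le2|R|$ and

$$\Phi\le4c_0|R|.\tag{4.1}$$

*Claim 4.* $\sqrt\epsilon\,(k\ln4-F(\Sigma))\le25\Phi$.

Sum $f(p_G(x))$ over all regular groups $G$ and all their rows in $\Sigma'$, taking proportions in $\Sigma'$. By Lemma 4.1 the sum is zero. A row with $d(x)=1$ contributes at most $\frac16$. A row with $d(x)=2$ contributes at most $-\frac{\sqrt\epsilon}4\ln(4L(x))$, where $L$ is the likelihood in $\Sigma$. Indeed, the product of its two proportions is at least $L(x)$, and $\ln(4L(x))\ge\epsilon$. Therefore

$$\sqrt\epsilon\sum_{d(x)=2}\ln(4L(x))\le\tfrac23\Phi.$$

There are at most $\Phi+16|B|\le17\Phi$ other rows in $\Sigma$, and each has $\ln(4L(x))\le\ln4$. Since $k\ln4-F(\Sigma)=\sum_x\ln(4L(x))$ and $\frac23+17\ln4<25$, Claim 4 follows. Together with eq. (4.1) it proves the lemma. $\square$

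*Proof of Theorem 4.1.* Let $\epsilon=\ln4-D(\Sigma)$ and $M_0=\ln4-\epsilon/2$. The quantity $M_0|\Sigma|-F(\Sigma)$ initially equals $\epsilon k/2$, and it increases whenever a row of score greater than $M_0$ is removed. So the first sub-system $\Sigma_0$ with maximal score at most $M_0$ satisfies

$$|\Sigma_0|\ln4-F(\Sigma_0)\ge\epsilon k/2.$$

If $\Sigma_0$ is pure, we are done. Otherwise Lemma 4.2 yields a later sub-system of size at least $(\epsilon/2)^{3/2}k/(100c_0)$, whose maximal score is below $\ln4-\eta$.

We keep applying the lemma until the system is pure. Since $D$ never exceeds the maximal score, each further application retains a fraction at least $\eta^{3/2}/(100c_0)$ of the rows. Each also lowers the maximal score by more than $\eta$, so there are at most $(\ln4)/\eta$ of them. $\square$

## 5. The threshold

We now show that both the constant $\ln4$ and the exponent $3/2$ are optimal.

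**Theorem 5.1.** *For every $0<\alpha\le\frac1{10}$ there is a system $\Sigma$ with two links, over some finite alphabet, such that*

$$D(\Sigma)\le\ln(4\cos^2\alpha)$$

*and every core has size at most $612\,\alpha^3|\Sigma|$. There is also such a system over three letters, with a number of links depending on $\alpha$.*

The idea is to let the proportions of each group perform a random walk with tiny steps. Every step consumes rows, while the proportions hardly change. A row due for removal at a given time is placed in two groups whose earlier steps have opposite effects on its likelihood, so that it is not removed too soon. We first reduce the theorem to a problem about real masses.

Let $\Gamma=I\times\Omega$, where $I$ is a compact interval and $\Omega$ a finite set, and let $\nu$ be a finite measure on $\Gamma$. We think of $\gamma\in\Gamma$ as a group with a plus cell and a minus cell. A *schedule* with dates $1,\dots,N$ consists of

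- continuous masses $m_t^\pm:\Gamma\to(0,\infty)$, for $0\le t\le N$;
- numbers $\frac14\le\lambda_0<\lambda_1\le\dots\le\lambda_N\le0.26$;
- measures $\mu_1,\dots,\mu_N$ on $\Gamma^2$.

We write

$$w_t^\pm=m_{t-1}^\pm-m_t^\pm,\qquad p_t^\pm=\frac{m_t^\pm}{m_t^++m_t^-},\qquad\underline p_t^\pm=\min\{p_{t-1}^\pm,p_t^\pm\},$$

and require the following.

**(S1)** All $p_t^\pm$ lie in $[\frac25,\frac35]$. On each $I\times\{\omega\}$, one of $w_t^+,w_t^-$ vanishes identically, and the other either vanishes identically or is everywhere positive.

**(S2)** The two marginals of $\mu_t$ are at most $w_t^+\nu$ and $w_t^-\nu$, respectively.

**(S3)** For $\mu_t$-almost every $(\gamma,\gamma')$,

$$p_{t-1}^+(\gamma)\,p_{t-1}^-(\gamma')=\lambda_t,\qquad\underline p_u^+(\gamma)\,\underline p_u^-(\gamma')\ge\lambda_u\quad(1\le u<t).$$

The *matched mass* of the schedule is $V=\sum_t\mu_t(\Gamma^2)$, and its *waste* is $U=\int(m_0^++m_0^-)\,d\nu-2V$.

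**Lemma 5.1.** *Given a schedule with $V>0$, there is a system with two links and $D\le\ln(1/\lambda_0)$, all of whose cores contain a fraction at most $8U/V$ of the rows. There is also such a system over three letters, with an unrestricted number of links.*

*Proof.* Since the final masses are positive, $U>0$. Fix $\xi\in(0,1)$ so small that

$$\frac{7(U+2\xi V)}{(1-\xi)V}<\frac{8U}V.\tag{5.1}$$

Let

$$\hat p_t=\frac{m_{t-1}^+-\xi w_t^+}{m_{t-1}^++m_{t-1}^--\xi w_t^+}.$$

By (S1) and compactness, there is $\kappa<1$ with $\hat p_t\le\kappa p_{t-1}^+$ wherever $w_t^+>0$. Choose $\lambda_0<\rho_1<\dots<\rho_N$ with $\kappa\lambda_t<\rho_t<\lambda_t$. By (S3), $\mu_t$-almost every pair satisfies, with a uniform margin,

$$\hat p_t(\gamma)p_{t-1}^-(\gamma')<\rho_t,\qquad\underline p_u^+(\gamma)\underline p_u^-(\gamma')>\rho_u\quad(u<t),\qquad p_0^+(\gamma)p_0^-(\gamma')>\lambda_0.\tag{5.2}$$

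Cut each $I\times\{\omega\}$ into short intervals, called *pieces*, and discard those of measure zero. Give a piece $J$ the masses $\int_Jm_t^\pm d\nu$. Its proportions $p_t^\pm$ and $\hat p_t$ are weighted means of those of its points. So if the pieces are short enough, eq. (5.2) holds for all pairs of pieces with $\mu_t(J\times J')>0$.

For each piece we create two groups, one in each of the two links, each with a plus cell and a minus cell. We fill them with rows of the following types.

1. *Matched rows of date $t$.* For each pair $(J,J')$ and each of the two links, mass $(1-\xi)\mu_t(J\times J')$ lies in the plus cell of $J$ in this link and in the minus cell of $J'$ in the other link.

2. *Payload, trigger and ballast rows.* Suppose the schedule prescribes a positive loss for a cell $C$ at date $t$. Let $w$ be the part of this loss not covered by matched rows. By (S2) it is at least a fraction $\xi$ of the loss. Create a new group with cells $A,\bar A$ in the other link, and a new group with cells $B,\bar B$ in the link of $C$. Add the following rows, of which the payload and the trigger have date $t$.

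   | type | mass | cells |
   |---|---|---|
   | payload | $w$ | $C$ and $A$ |
   | trigger | $3w$ | $A$ and $B$ |
   | ballast | $2w$ | $\bar A$ |
   | ballast | $(2/\rho_t-3)w$ | $\bar B$ |

   Thus $A$ has proportion $\frac23$, the trigger has likelihood $\rho_t$, and the ballast has total mass at most $7w$.

3. *Residual rows.* These supply the mass that each cell of a piece retains after date $N$, and lie in that cell only.

For a large integer $Z$, represent a type of mass $w$ by $\lceil Zw\rceil$ equal rows. At the two sites of a link, a row shows the name of its group and the name of its cell. If it lies in none of our groups in that link, it shows $(*,*)$. The mixed groups of this system are exactly those just constructed.

*Claim.* If $Z$ is large, every peeling begins by removing all dated rows, in the order of their dates.

Suppose that all rows of dates before $t$ have been removed, together with a proper subset of those of date $t$, and nothing else. In each of our groups at most one cell contains rows of date $t$. So during this date the proportions move monotonically, and the proportion of that cell does not increase. The following estimates hold up to errors $o(1)$ as $Z\to\infty$.

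Every row not of date $t$ has likelihood greater than $\rho_t$, by a margin independent of $Z$. For matched rows this is eq. (5.2). Later triggers have likelihood at least $\rho_{t+1}$, later payloads at least $\frac23\cdot\frac25>0.26$, and undated rows at least $\frac13$. The cells of all these rows have sizes of order $Z$, so by Lemma 2.1 their scores are below $\ln(1/\rho_t)$ by a fixed margin.

On the other hand, some row of date $t$ has likelihood at most $\rho_t$. If a trigger of date $t$ remains, it is such a row. If none remains but a payload does, that payload has likelihood at most $\frac13\cdot\frac35<\rho_t$. If only matched rows remain, their plus cells have lost at least a fraction $\xi$ of the prescribed amount, and the first inequality of eq. (5.2) applies. Since $S\ge-\ln L$, the next row removed has date $t$. This proves the claim.

Hence a core consists of ballast and residual rows. The payload and residual rows together have mass $2(U+2\xi V)$, so the ballast and residual rows have mass at most $14(U+2\xi V)$. The matched rows have mass $2(1-\xi)V$, and eq. (5.1) gives the bound on the core. For large $Z$ all initial likelihoods exceed $\lambda_0$, so $D\le\ln(1/\lambda_0)$ by eq. (2.1).

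To use only three letters, give each constructed group its own pair of sites. There, the rows of its two cells show $(1,1)$ and $(1,2)$, and all other rows show $(0,0)$. The mixed groups and their cells are unchanged in every sub-system, and hence so are $D$ and the peelings. $\square$

It remains to find a schedule whose waste has order $\alpha^3$.

*Proof of Theorem 5.1.* Put

$$P_\beta^\pm(\theta)=\frac{1\pm\tan\beta\cot\theta}2=\frac{\sin(\theta\pm\beta)}{2\cos\beta\sin\theta},\qquad\lambda(\beta)=\frac1{4\cos^2\beta}.$$

The function $P_\beta^-$ is increasing on $(0,\pi)$, and

$$P_\beta^+(\theta)\,P_\beta^-(\theta+\beta)=\lambda(\beta),\tag{5.3}$$

$$\sin^2\theta\;P_\beta^+(\theta)=\sin^2(\theta+\beta)\;P_\beta^-(\theta+\beta).\tag{5.4}$$

Let $I=[6\alpha,\pi-6\alpha]$. On $I$ we have $P_\alpha^\pm\in[\frac5{12},\frac7{12}]$, since $\tan6\alpha\ge6\tan\alpha$. Also $\lambda(\alpha)<0.26$. Set

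$$r(\theta)=\frac{(P_\alpha^-)'(\theta)}{P_\alpha^+(\theta)P_\alpha^-(\theta)},\qquad r_0=\min_Ir>0,$$

and fix an integer $K$ with $e^{-Kr_0/2}\le\alpha^3$. Below, $n\to\infty$ with $\alpha$ and $K$ fixed, and all error terms are uniform in the remaining variables.

*Dates.* There are $Kn$ *epochs*. Each consists of $n$ *rounds* of $n^2$ dates, followed by one closing date. For epoch $v$ put $\alpha_v=\alpha+vn^{-5/4}$, and let $\lambda_t=\lambda(\alpha_v)$ for all its dates. Let $\lambda_0=\lambda(\alpha)$. Define $\theta_v(\theta)\in(0,\pi)$ by $P_{\alpha_v}^\pm(\theta_v(\theta))=P_\alpha^\pm(\theta)$.

*The measure $\nu$.* An element $\omega\in\Omega$ specifies, for each epoch, whether the group is *active*. For each round it specifies a sign $s\in\{\pm1\}$ and a slot $\ell\in\{1,\dots,n^2\}$. Under $\nu$, the coordinate $\theta$ has density $\sin^2\theta$. Given $\theta$, the entries of $\omega$ are independent, the signs and slots are uniform, and the probability of being active is $r_0/r(\theta)$. Note that $1.4\le\nu(\Gamma)\le\pi/2$.

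*Masses.* The group $(\theta,\omega)$ starts with masses $P_\alpha^\pm(\theta)$. During epoch $v$ it has an integer *height* $z$, and its proportions are

$$P_{\alpha_v}^\pm\big(\theta_v(\theta)+zn^{-2}\big).$$

Each epoch starts at height $0$, where the proportions are $P_\alpha^\pm(\theta)$. An inactive group stays there. In each round, an active group changes its height by $s$ at the $\ell$-th date, unless $|z|$ has reached $\lceil n^{2/3}\rceil$, in which case it has *stopped*. At the closing date it returns to height $0$.

Upward moves are made by taking mass from the plus cell only, and downward moves by taking mass from the minus cell only. This determines all masses. The proportions stay within $O(n^{-4/3})$ of $P_\alpha^\pm(\theta)$, and (S1) holds for large $n$.

*Claim 1.* Given $\theta$, the expected mass of a group after $v$ epochs is $(1+o(1))W_v$, where $W_v=e^{-vr_0/(2n)}$. The closing dates consume mass $o(1)$ in total.

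An upward move preserves the mass of the minus cell, so it multiplies the total mass by the ratio of the old to the new minus proportion. The same holds for downward moves and the plus cell. Hence a move by $\pm1$ consumes the fraction

$$(1+o(1))\,n^{-2}\,r(\theta)P_\alpha^\pm(\theta)\tag{5.5}$$

of the mass, and a closing move consumes a fraction $O(n^{-4/3})$. By Kolmogorov's inequality, an active group stops with probability at most $n^{-1/3}$. So the expected fraction consumed in an epoch is

$$(1+o(1))\,\frac{r_0}{r(\theta)}\cdot n\cdot\frac{r(\theta)}{2n^2}=(1+o(1))\,\frac{r_0}{2n}.$$

Given $\theta$, the fractions consumed in different epochs are independent, and Claim 1 follows.

*The measures $\mu_t$.* A *pattern* is a list $\zeta=(s_1,\ell_1,\dots,s_j,\ell_j)$, with $1\le j\le n$, whose walk has not stopped after $j-1$ rounds. The groups that are active in epoch $v$ and follow $\zeta$ there all make their $j$-th move at the same date $t$. Restrict the measure $w_t^{s_j}\nu$ to these groups. By Claim 1 and eq. (5.5), its $\theta$-marginal has density

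$$a_{v,\zeta}(\theta)=(1+o(1))\,(2n^2)^{-j}\,n^{-2}\,r_0W_{v-1}\,\sin^2\theta\;P_\alpha^{s_j}(\theta).\tag{5.6}$$

If $s_j=+1$, define the partner pattern

$$\zeta^*=(s_1,\ell_1-s_1,\ \dots,\ s_{j-1},\ell_{j-1}-s_{j-1},\ -1,\ell_j),$$

provided its slots lie in $\{1,\dots,n^2\}$. The map $\zeta\mapsto\zeta^*$ is injective. For given signs, it is defined for all but a fraction at most $1/n$ of the slot sequences.

Define $\tau_v$ by $\theta_v(\tau_v(\theta))=\theta_v(\theta)+\alpha_v$. Since $\alpha_v\to\alpha$, we have $\tau_v(\theta)\to\theta+\alpha$ and $\tau_v'(\theta)\to1$, uniformly on $I$. Whenever $\theta$ and $\tau_v(\theta)$ lie in $I$, couple the groups $(\theta,\omega)$ following $\zeta$ with the groups $(\tau_v(\theta),\omega')$ following $\zeta^*$, with density

$$\min\big\{a_{v,\zeta}(\theta),\ a_{v,\zeta^*}(\tau_v(\theta))\,\tau_v'(\theta)\big\}\tag{5.7}$$

in $\theta$. Here $\omega$ and $\omega'$ are distributed independently, in proportion to their contributions to the two densities. Let $\mu_t$ be the sum of these couplings over the patterns belonging to date $t$, and let $\mu_t=0$ at closing dates. Distinct patterns of equal length describe disjoint sets of groups, so (S2) holds.

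*Claim 2.* (S3) holds for large $n$.

Let $(\gamma,\gamma')$ be coupled at a date $t$ of epoch $v$, and let $z,z'$ denote their heights during this epoch. By eq. (5.3), the product $p^+(\gamma)p^-(\gamma')$ equals $\lambda(\alpha_v)$ when $z'=z$, and is larger when $z'>z$.

In each earlier round of the epoch, the two groups make the same move, at different dates. By the choice of slots, $\gamma'$ goes first if the move is upward, and $\gamma$ goes first if it is downward. Hence $z'\ge z$ throughout, and $z'=z$ just before date $t$. Since at most one of the two groups moves at any earlier date of the epoch, (S3) holds within epoch $v$.

In an epoch $v'<v$, the product of the minimal proportions is $\lambda(\alpha_v)+O(n^{-4/3})$. This exceeds $\lambda(\alpha_{v'})$, because $\lambda(\alpha_v)-\lambda(\alpha_{v'})\ge\lambda'(\alpha)n^{-5/4}$. Claim 2 follows.

*Claim 3.* For large $n$ we have $U\le51\alpha^3$ and $V\ge\frac23$.

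By eqs. (5.4) and (5.6), the two terms in eq. (5.7) have ratio $1+o(1)$. So, up to mass $o(1)$, everything taken from plus cells with $\theta\le\pi-7\alpha$ is matched. By Claim 1,

$$V=(1-e^{-Kr_0/2})\int_{6\alpha}^{\pi-7\alpha}\sin^2\theta\;P_\alpha^+(\theta)\,d\theta+o(1).$$

By symmetry, the integral over all of $I$ equals $\nu(\Gamma)/2$, and the omitted part is at most $49\alpha^3/2$. Therefore

$$U=\nu(\Gamma)-2V\le\alpha^3\nu(\Gamma)+49\alpha^3+o(1)\le51\alpha^3,$$

and $V\ge(1.4-0.051)/2\ge\frac23$.

Lemma 5.1 now gives the theorem, since $8U/V\le612\alpha^3$. $\square$

**Corollary 5.1.** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $\Delta\ge0$,*

$$c\,(\ln4-\Delta)_+^{3/2}\le\sigma_m(\Delta)\le1000\,(\ln4-\Delta)_+^{3/2}.$$

*The same bounds hold if the infimum is taken over a fixed alphabet of at least three letters and an unrestricted number of links.*

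*Proof.* The lower bound is Theorem 4.1. Links between constant sites change nothing, so the two-link examples of Theorem 5.1 apply to every $m\ge2$. Let $\epsilon=\ln4-\Delta$. For $\epsilon>\frac1{100}$ the upper bound is trivial. For $0<\epsilon\le\frac1{100}$, take $\alpha=\sqrt\epsilon$ and use $\cos^2\alpha\le e^{-\alpha^2}$. For $\epsilon\le0$, let $\alpha\to0$. $\square$

By Proposition 2.1, each system of Theorem 5.1 has a pure block containing a quarter of its rows. The small core is thus due to the greedy rule.

## 6. The detection of outliers

In the application of [1], most rows come from one RNA structure and the aim is to find the rest. In such a situation peeling can succeed however large $D$ is. Given a pure sub-system $R$, call a row an *outlier* if, at some link, it shows a pair of symbols that no row of $R$ shows there. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 6.1.** *Let $R\subseteq\Sigma$ be pure and let $b\ge1$ be an integer. Suppose that every symbol occurring in $\Sigma$ at an endpoint of a link occurs there in at least $b$ rows of $R$. If there are at most $\varphi(b-1)$ outliers, then every peeling removes exactly the outliers. For every integer $n\ge\varphi b+1$, the conclusion fails for some system with one link and $n$ outliers.*

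*Proof.* We first show that

$$h(t)=2t\ln(1+1/t)-\varphi\ln(1+t)\ge0\qquad(0<t\le\varphi).\tag{6.1}$$

We have $h(0+)=h(\varphi)=0$, as well as

$$h''(t)=\frac{\varphi-2/t}{(1+t)^2},\qquad h'(\varphi)=2\ln\varphi-\frac{2+\varphi}{1+\varphi}<0.$$

On $[2/\varphi,\varphi]$ the function is convex, hence decreasing, hence non-negative. On $(0,2/\varphi]$ it is concave, and eq. (6.1) follows.

We may enlarge $R$ so that it contains all rows that are not outliers. Suppose that only outliers have been removed so far, and that the set $O$ of remaining outliers is non-empty. Then $b\ge2$, and every outlier has positive score. Let $x\in R$ have positive score. For each mixed group $G\ni x$, the set $G\setminus C_G(x)$ consists of outliers, so

$$t_G=\frac{|G\setminus C_G(x)|}{b-1}\le\varphi.$$

Since $|C_G(x)|\ge b$, eq. (2.3) gives $S(x)<\sum_G\ln(1+t_G)$.

Consider a row $y\in G\setminus C_G(x)$. In the link of $G$, its cell consists of at most $(b-1)t_G$ outliers, and each of its two groups contains at least $b$ rows of $R$. So this link contributes at least $2\ln(1+1/t_G)$ to $S(y)$. For the two groups of a link that contain $x$, the sets $G\setminus C_G(x)$ are disjoint. By eq. (6.1),

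$$\sum_{y\in O}S(y)\ge(b-1)\sum_G2t_G\ln(1+1/t_G)\ge\varphi(b-1)\sum_G\ln(1+t_G)>|O|\,S(x).$$

Thus the next row removed is an outlier, and the first assertion follows by induction.

For the second, let $R$ consist of $b$ rows $(0,0)$ and $b$ rows $(1,1)$, and add $n\ge\varphi b+1$ rows $(0,1)$. The rows of $R$ have score at least $\ln(1+n/b)>2\ln\varphi$. By eq. (2.3), the outliers have score at most $2\ln(1+\frac b{n-1})\le2\ln\varphi$. So the first row removed belongs to $R$. $\square$

For the 15 anomalous sequences in the example of [1], the numerical condition reads $b\ge11$; we have not checked the hypotheses on those data. For a large pure block in which the four nucleotides are equally frequent at every linked site, the theorem tolerates any fixed fraction of outliers below $\varphi/(4+\varphi)\approx28.8\%$.
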